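\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Lp}[2][p]{\big\|#2\big\|_{L^{#1}}}

\title{A Short Proof of Quadratic Risk Equivalence for\\
Noisy Stochastic Gradient Descent on Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, the quadratic risks of one-pass noisy stochastic gradient descent (SGD) on least squares stay close to those of a diffusion. This is the main theorem of Lin, Kolaczyk, Smith and Paquette. Its proof rests on a resolvent argument for noiseless SGD, which needs contour integrals, a net of test functions and a stopping time. We give a self-contained proof that needs none of them. The outer products of the two processes nearly solve the same linear equation, and in a suitable norm Gr\"onwall's inequality compares them directly. We also improve the error rate and determine exactly the noise scales for which the original inequality holds.
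\end{abstract}

\section{Introduction}

Differentially private training commonly adds Gaussian noise to each step of SGD. To learn what this noise costs in accuracy, one wants the risk curve of the algorithm itself. For high-dimensional least squares, \citet{LKSP} obtain that curve from a diffusion, \emph{noisy homogenized SGD} (HSGD). The link is their Theorem~3.1: quadratic risks of the algorithm and of the diffusion nearly agree for order $d\ln d$ steps in dimension $d$.

The obstacle to proving this is that the drift of one quadratic risk involves other quadratic risks. A pathwise Gr\"onwall argument therefore needs a family of quadratics that is closed under taking drifts, yet small enough for a union bound. The existing proof builds this family from resolvents of the data covariance.

We avoid the obstacle by taking an $L^p$ norm \emph{before} the supremum over test functions. There is then no union bound over test functions, so we can use all quadratics, a family that is closed automatically. The paper contains the following.
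\begin{itemize}
\item \textbf{A short proof} (Section~\ref{sec:main}). It consists of Gr\"onwall's inequality, It\^o's formula and the expansion of one SGD step. The same estimates bound the size of the iterates, so no stopping time is introduced or removed.
\item \textbf{The full range of noise scales} (Section~\ref{sec:noise}). One more lemma gives a sharper bound valid for every noise scale. It implies the inequality of \citet{LKSP} throughout the range in which that inequality is true, including large scales that their argument does not reach.
\end{itemize}

\subsection{Related Work}

On the side of diffusion approximation, HSGD was developed by \citet{PPAP}. The closest earlier proof is that of \citet{CWP}, for one-pass SGD without injected noise. They close the drift with products of resolvents indexed by a contour, pass to a net, bound stopped martingales by Bernstein's inequality, and remove the stopping time by a separate estimate. \citet{LKSP} import this argument and bound the additional martingales. Resolvents also underlie later extensions to generalized linear models \citep{CWPPS}, clipping \citep{MXAP} and diagonal networks \citep{GPFD}. \citet{BLSM} obtain a deterministic equivalent for clipped private SGD with Gaussian data. These later works handle nonlinear updates, which we do not. We keep from \citet{CWP} the plan of matching a Doob decomposition with It\^o's formula, and the use of the Hanson--Wright inequality on a single step.

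On the side of technique, each of our devices has a precedent. The linear recursion for second moments of least-squares SGD is classical in expectation; see \citet{DB} and \citet{ADT}. Norms with the supremum outside the expectation are standard for particle filters, as in \citet{RvH}. Lemma~\ref{lem:cov} follows the step-by-step moment method of \citet{HNTW} for random matrix products. Our contribution is to show that these devices can replace the resolvent argument.

\section{Background}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$.

\paragraph{Problem Setup}
Let $(a_k,b_k)$, $0\le k<n$, be independent copies of $(a,b)\in\R^d\times\R$. Let the $Z_k\sim\mathcal N(0,I_d)$ be independent of each other and of the data. Given a fixed regularization $\delta\ge0$, a schedule $\gamma\ge0$ and a noise scale $\sigma\ge0$, one-pass noisy SGD is
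\[
x_{k+1}=x_k-\eta_k\big((a_k^\top x_k-b_k)a_k+\delta x_k+\sigma Z_k\big),
\qquad \eta_k=\gamma(k/d)/d .
\]
The noise scale may depend on $d$. Fix $0<c_*<1/8$; the bound in Theorem~\ref{thm:main} can vanish only if $c_*<1/18$.

\begin{assumption}\label{as:cov}
The matrix $\Sigma=\E aa^\top$ has operator norm bounded uniformly in $d$.
\end{assumption}

\begin{assumption}\label{as:label}
We have $b=a^\top\tilde x+w$, where $\|\tilde x\|\le d^{c_*}$, $\E w=0$ and $\|w\|_{\psi_2}\le d^{c_*}$.
\end{assumption}

\begin{assumption}\label{as:hw}
For all deterministic unit vectors $u$, matrices $M\ne0$ and $t\ge0$, we have $\|a^\top u\|_{\psi_2}\le d^{c_*}$ and
\[
\mathbb P\big(|a^\top Ma-\tr(\Sigma M)|\ge t\big)\le
2\exp\Big(-\min\Big\{\frac{t^2}{d^{4c_*}\|M\|_F^2},\frac{t}{d^{2c_*}\|M\|}\Big\}\Big).
\]
\end{assumption}

\begin{assumption}\label{as:init}
The point $x_0$ is deterministic with $\|x_0\|\le d^{c_*}$. The schedule $\gamma$ is bounded, and $|\gamma'|\le\sqrt d$ on $[0,n/d]$.
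\end{assumption}

\citet{LKSP} display only the first two assumptions. Their proof, however, invokes results of \citet{CWP} that require Assumption~\ref{as:hw} (Assumption~1.3 there) and $\|x_0\|\le1$. The theorem is false if Assumption~\ref{as:hw} is dropped, by Proposition~\ref{prop:sharp}. The condition on $\gamma'$ quantifies their requirement that $\gamma$ be smooth. For a fixed smooth schedule it holds for large $d$ whenever $\gamma'$ or $n/d$ is bounded.

\section{Diffusion Approximation: Equivalence of Risks}\label{sec:main}

Let $\mathcal P(x)=\frac12\E(a^\top x-b)^2$ and $\mathcal R(x)=\mathcal P(x)+\frac\delta2\|x\|^2$. Noisy HSGD is the solution of
\begin{equation}\label{eq:sde}
\mathrm dX_t=-\gamma(t)\nabla\mathcal R(X_t)\,\mathrm dt
+\gamma(t)\sqrt{\tfrac1d\big(2\mathcal P(X_t)\Sigma+\sigma^2I_d\big)}\,\mathrm dB_t,
\qquad X_0=x_0,
\end{equation}
where $B$ is a Brownian motion in $\R^d$ independent of SGD.

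\begin{definition}[Quadratic risk]
A quadratic risk is a polynomial $q:\R^d\to\R$ of degree at most two. Its norm is $\|q\|_{C^2}=\|\nabla^2q\|+\|\nabla q(0)\|+|q(0)|$.
\end{definition}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $e^{-\omega(\ln d)}$.

\begin{theorem}[Quadratic Risk Equivalence]\label{thm:main}
Let Assumptions~\ref{as:cov}--\ref{as:init} hold, and let $\sigma$ be fixed or, more generally, satisfy
\begin{equation}\label{eq:range}
\sigma^2\sqrt{\ln d}=o(d^{9c_*}).
\end{equation}
There is a constant $c_0$ such that, for every quadratic risk $q$ and every $n\le d\ln d/c_0$, w.o.p.
\begin{equation}\label{eq:main}
\sup_{0\le k\le n}\big|q(x_k)-q(X_{k/d})\big|\le
\|q\|_{C^2}\,e^{c_0n/(8d)}\Big(d^{-\frac12+9c_*}+2\sigma d^{-\frac12+2c_*}+\sigma^2d^{-\frac12}\Big).
\end{equation}
\end{theorem}

This is Theorem~3.1 of \citet{LKSP}. They state no condition on the growth of $\sigma$, but \eqref{eq:range} loses nothing: for every sequence of noise scales that violates it, the conclusion is false (Proposition~\ref{prop:sharp}).

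To prove the theorem we append a constant coordinate to the state, obtaining a vector $y$. Every quadratic risk then has the form $\tr(HS)$ with $S=yy^\top$. We measure random symmetric matrices by
\begin{equation}\label{eq:norm}
N(S)=\sup\big\{\|\tr(HS)\|_{L^p}:\ H\text{ deterministic and symmetric},\ \|H\|\le1\big\}.
\end{equation}
For both processes, $S$ solves the same linear equation up to a residual that is small relative to $N(S)+\sigma^2$. The generator of that equation is bounded in the norm $N$, uniformly in $d$ and $p$. Gr\"onwall's inequality therefore bounds each process, and then their difference.

Appendix~\ref{app:A} carries this out and proves the theorem for $\sigma\le d^{2c_*}$. That already covers the reach of the original argument, whose estimates are made while $\|x_k-\tilde x\|\le d^{c_*}$: the injected noise alone moves the iterates a distance of order $\sigma$ in $d$ steps. The remaining noise scales follow from the next theorem.

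\section{Dependence on the Privacy Noise}\label{sec:noise}

When $\sigma$ is large, it is better to average over the injected noise before comparing the two processes. This separates $\sigma$ from the tail parameter of the data.

\begin{theorem}[Arbitrary Noise Scale]\label{thm:all}
Under Assumptions~\ref{as:cov}--\ref{as:init} there are constants $c_0,C$ such that the following holds for large $d$. Let $q$ be a quadratic risk, $\sigma\ge0$, $n\le d\ln d/c_0$ and $\ln d\le p\le\ln^2d$. With probability at least $1-(n+1)e^{-p}$,
\[
\sup_{0\le k\le n}\big|q(x_k)-q(X_{k/d})\big|\le
C\|q\|_{C^2}\,e^{Cn/d}\,d^{-1/2}\big(p^2d^{6c_*}+\sqrt p\,\sigma^2\big).
\]
The same is true with $\E q(X_{k/d})$ in place of $q(X_{k/d})$.
\end{theorem}

Up to logarithms, the exponent $9c_*$ thus improves to $6c_*$. The last assertion says that the risk of noisy SGD follows a deterministic curve. We also record why two of our hypotheses have to be stated.

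\begin{proposition}[Necessity of the Hypotheses]\label{prop:sharp}
\textup{(i)} If \eqref{eq:range} fails, there is a model satisfying Assumptions~\ref{as:cov}--\ref{as:init} for which \eqref{eq:main} does not hold w.o.p.\ for any $c_0$.
\textup{(ii)} If $c_*<1/18$, then Theorem~\ref{thm:main} is false without Assumption~\ref{as:hw}, even for $\sigma=0$.
\end{proposition}

\section{Discussion}

The proof uses two features of least squares: the drift of a quadratic is a quadratic of comparable norm, and one SGD step involves the new sample only through quadratic forms. The estimates need no spectral information about $\Sigma$ beyond its norm. It would be interesting to know whether the norm \eqref{eq:norm} also shortens the analysis of clipped SGD, where the limiting equation is nonlinear. Our results concern risks only. They do not address the distributional equivalence conjectured by \citet{LKSP}, on which the transfer of their privacy estimates to SGD depends.

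\appendix
\section*{Supplementary Material: Technical Proofs}

\section{Proofs for Section 3}\label{app:A}

Put $K=d^{c_*}$ and $T=n/d$, and let $\ln d\le p\le\ln^2d$. We take $d$ so large that $p>2$, $p^2K^4\le\sqrt d$ and $\eta_k\delta\le1$. The constants $C$ and $L$ depend only on $\delta$, $c_*$ and the bounds on $\|\Sigma\|$ and $\gamma$. We write $u\lesssim v$ for $u\le Ce^{CT}v$.

We quote three standard moment inequalities, valid for $p\ge2$. If $\E[\zeta\mid\xi]=0$, then
\begin{equation}\label{eq:rio}
\Lp{\xi+\zeta}^2\le\Lp{\xi}^2+(p-1)\Lp{\zeta}^2
\end{equation}
(\citealp{Rio}; \citealp[Proposition~4.3]{HNTW}). Hence a sum of at most $n$ martingale differences has $L^p$ norm at most $\sqrt{pn}$ times the largest of their $L^p$ norms. For a continuous local martingale $\mathcal M$ with $\mathcal M_0=0$, the Burkholder--Davis--Gundy inequality reads
\begin{equation}\label{eq:bdg}
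\Lp{\mathcal M_t}\le2\sqrt p\,\Lp{\langle\mathcal M\rangle_t^{1/2}}
\end{equation}
\citep{CK}. For a standard Gaussian vector $g$ and deterministic $v$ and $M$, the Gaussian tail bound and the Hanson--Wright inequality \citep[Theorem~6.2.1]{V} give
\begin{equation}\label{eq:gauss}
\Lp{v^\top g+g^\top Mg-\tr M}\le C\big(\sqrt p\,\|v\|+\sqrt p\,\|M\|_F+p\|M\|\big).
\end{equation}

\paragraph{Homogeneous Coordinates}
View $\R^d$ as the first $d$ coordinates of $\R^{d+1}$, padding vectors and matrices with zeros, and let $J$ be the orthogonal projection onto it. Set
\[
y_k=(x_k,K),\quad Y_t=(X_t,K),\quad h=(a,-b/K),\quad
\Omega=\E hh^\top,\quad G=J(\Omega+\delta I).
\]
Then $J\Omega J=\Sigma$, and $\|\Omega\|\le C$ because $\E b^2\le CK^2$. For $y=(x,K)$ we have $h^\top y=a^\top x-b$, so $2\mathcal P(x)=y^\top\Omega y$ and $\nabla\mathcal R(x)=Gy$. The algorithm becomes
\begin{equation}\label{eq:step}
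y_{k+1}=A_ky_k-\eta_k\sigma Z_k,\qquad A_k=I-\eta_kJ(h_kh_k^\top+\delta I).
\end{equation}
A quadratic risk becomes
\begin{equation}\label{eq:q}
q(x)=y^\top H_qy,\qquad
H_q=\begin{pmatrix}\frac12\nabla^2q&\frac1{2K}\nabla q(0)\\[2pt] \frac1{2K}\nabla q(0)^\top&\frac1{K^2}q(0)\end{pmatrix},
\qquad \|H_q\|\le\|q\|_{C^2}.
\end{equation}

Write $[M]=h^\top Mh-\tr(\Omega M)$ for a centered quadratic form. For deterministic $M$ and $r\ge1$,
\begin{equation}\label{eq:hw}
\Lp[r]{[M]}\le CrK^2\|M\|_F,
\qquad\text{and so}\qquad
\Lp[r]{\|h\|^2/d}\le C\big(1+rK^2/\sqrt d\big).
\end{equation}
Indeed, for the upper $d\times d$ block of $M$ we integrate the tail bound in Assumption~\ref{as:hw}. The rest of $h^\top Mh$ is $(a^\top v)(b/K)+c(b/K)^2$ with $\|v\|,|c|\le2\|M\|_F$. It is handled by Cauchy--Schwarz, since $\|a^\top v\|_{L^{2r}}\le C\sqrt rK\|v\|$ and $\|b/K\|_{L^{2r}}\le C\sqrt rK$.

\paragraph{The Linear Equation}
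For symmetric $S$, define
\[
\cL_tS=-\gamma(t)(GS+SG^\top)+\frac{\gamma(t)^2}{d}\tr(\Omega S)\,\Sigma,
\qquad
F(t)=y_0y_0^\top+\frac{\sigma^2}{d}\Big(\int_0^t\gamma(s)^2\,\mathrm ds\Big)J .
\]
The \emph{residual} of a process $(S(t))_{0\le t\le T}$ of symmetric matrices is
\[
\cE_S(t)=S(t)-F(t)-\int_0^t\cL_sS(s)\,\mathrm ds .
\]
We extend \eqref{eq:norm} to processes by $N(S)=\sup_{t\le T}N(S(t))$, and regard a sequence $(S_k)$ as the process $S(t)=S_{\lfloor td\rfloor}$. Note that $N(yy^\top)=\|\,\|y\|^2\|_{L^p}$ for a random vector $y$, and that $N(F)\le2K^2+CT\sigma^2$.

\begin{lemma}[Stability]\label{lem:stab}
There is a constant $L$ such that, whenever $N(S)$ and $N(S')$ are finite,
\[
N(S)\le e^{LT}\big(N(F)+N(\cE_S)\big),\qquad
N(S-S')\le e^{LT}\big(N(\cE_S)+N(\cE_{S'})\big).
\]
\end{lemma}

\begin{proof}
For symmetric $H$ and $M$ we have $\tr(H\cL_tM)=\tr(H'M)$, where
\[
H'=-\gamma(t)(HG+G^\top H)+\frac{\gamma(t)^2}{d}\tr(H\Sigma)\,\Omega .
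\]
This matrix is symmetric, it is deterministic if $H$ is, and $\|H'\|\le L\|H\|$. Hence $N(\cL_tM)\le LN(M)$ for every random symmetric $M$. By Minkowski's inequality, the bounded function $f(t)=\sup_{s\le t}N(S(s))$ satisfies
\[
f(t)\le N(F)+N(\cE_S)+L\int_0^tf(s)\,\mathrm ds .
\]
Gr\"onwall's inequality gives the first claim. The same argument applies to $S-S'$, for which $F$ cancels.
\end{proof}

\begin{lemma}[Residual of HSGD]\label{lem:hsgd}
The process $S^X(t)=Y_tY_t^\top$ has finite norm, and
\[
N(\cE_{S^X})\le C\sqrt{pT/d}\,\big(N(S^X)+\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:sde} reads $\mathrm dY=-\gamma GY\,\mathrm dt+\gamma Q^{1/2}\mathrm dB$, with $Q=((Y^\top\Omega Y)\Sigma+\sigma^2J)/d$. The coefficients are Lipschitz in $Y$, as one sees in an eigenbasis of $\Sigma$. So the solution exists and has bounded moments of every order on $[0,T]$. For symmetric $H$, It\^o's formula gives
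\[
\tr\big(H\cE_{S^X}(t)\big)=2\int_0^t\gamma(s)\,Y_s^\top HQ_s^{1/2}\,\mathrm dB_s .
\]
If $\|H\|\le1$, the quadratic variation is at most $\frac Cd\int_0^t(\|Y_s\|^2+\sigma^2)^2\,\mathrm ds$. Apply \eqref{eq:bdg} and Minkowski's inequality in $L^{p/2}$.
\end{proof}

Let $\cF_k$ be generated by $(a_j,b_j,Z_j)$ for $j<k$.

\begin{lemma}[Residual of SGD]\label{lem:sgd}
Let $S_k$ be $\cF_k$-measurable symmetric matrices with finite moments, such that $S_0=y_0y_0^\top$ and
\begin{equation}\label{eq:rec}
S_{k+1}=A_kS_kA_k^\top+\eta_k^2\sigma^2J+V_k,\qquad \E[V_k\mid\cF_k]=0 .
\end{equation}
Put $\mu=\max_k\|\,\|S_k\|_F\|_{L^p}$. Then
\[
N(\cE_S)\le\frac{C(1+T)}{\sqrt d}\big(p^2K^4\mu+N(S)+\sigma^2\big)+\sqrt{pn}\,\max_kN(V_k).
\]
\end{lemma}

\begin{proof}
Fix a symmetric $H$ with $\|H\|\le1$. Drop the index $k$ and put $D=I-\eta\delta J$, so that $A=D-\eta Jhh^\top$. Then
\[
\tr(HASA^\top)=\tr(HDSD)-2\eta\,h^\top SDHJh+\eta^2(h^\top JHJh)(h^\top Sh).
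\]
Centering the three quadratic forms in $h$ turns this into
\begin{equation}\label{eq:one}
\tr(HASA^\top)=\tr(HS)+\tfrac1d\tr(H\cL_{k/d}S)+\xi+\rho,
\end{equation}
where
\begin{align*}
\xi&=-2\eta\,[SDHJ]+\eta^2\tr(\Omega S)\,[JHJ]+\eta^2\tr(H\Sigma)\,[S],\\
\rho&=\eta^2\,[JHJ]\,[S]+\eta^2\delta\tr\big(JHJ(2\Omega+\delta I)S\big).
\end{align*}
Since $h_k$ is independent of $\cF_k$, we have $\E[\xi_k\mid\cF_k]=0$. Also $\|JHJ\|_F\le\sqrt d$, $|\tr(H\Sigma)|\le Cd$, and $|\tr(MS)|\le C\sqrt d\,\|M\|\|S\|_F$ for every $M$. Applying \eqref{eq:hw} conditionally on $\cF_k$, with Cauchy--Schwarz for the product in $\rho$, we get
\[
\Lp{\xi_k}\le CpK^2\mu\,d^{-1},\qquad \Lp{\rho_k}\le Cp^2K^4\mu\,d^{-3/2}.
\]
Now sum \eqref{eq:rec} and \eqref{eq:one} over $k<\lfloor td\rfloor$:
\[
\tr\big(H\cE_S(t)\big)=\sum_k\big(\xi_k+\tr(HV_k)\big)+\sum_k\rho_k+\Delta(t).
\]
Here $\Delta(t)$ is the error made by replacing $\gamma(s)$ with $\gamma(\lfloor sd\rfloor/d)$, and $t$ with $\lfloor td\rfloor/d$, in the two integrals defining $\cE_S(t)$. By \eqref{eq:rio}, the first sum has $L^p$ norm at most $\sqrt{pn}\,(CpK^2\mu/d+\max_kN(V_k))$. The second has norm at most $CTp^2K^4\mu/\sqrt d$. Finally, $\gamma$ changes by at most $d^{-1/2}$ within a step, so $\|\Delta(t)\|_{L^p}\le C(Td^{-1/2}+d^{-1})(N(S)+\sigma^2)$.
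\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} for $\sigma\le d^{2c_*}$}]
Until the last paragraph, $\sigma$ is arbitrary. By \eqref{eq:step}, the matrices $S_k=y_ky_k^\top$ have finite moments and satisfy \eqref{eq:rec}, with $\mu=N(S)$ and
\[
\tr(HV_k)=-2\eta_k\sigma Z_k^\top HA_ky_k+\eta_k^2\sigma^2\big(Z_k^\top HZ_k-\tr(HJ)\big).
\]
The variables $Z_k,A_k,y_k$ are independent, and $\|\,\|A_k\|\,\|_{L^p}\le C$ by \eqref{eq:hw}. Thus \eqref{eq:gauss} and $2\sigma\|y_k\|\le\|y_k\|^2+\sigma^2$ give $N(V_k)\le C\sqrt p\,(N(S)+\sigma^2)/d$. Lemmas~\ref{lem:hsgd} and~\ref{lem:sgd} now yield
\[
N(\cE_{S'})\le\varepsilon\big(N(S')+\sigma^2\big)\quad\text{for }S'\in\{S,S^X\},
\qquad \varepsilon=C(1+T)p^2K^4d^{-1/2}.
\]

Take $c_0>L/(\frac12-4c_*)$. Since $e^{LT}\le d^{L/c_0}$, we have $\varepsilon e^{LT}\le\frac12$ for large $d$. In the first inequality of Lemma~\ref{lem:stab}, the term $\varepsilon e^{LT}N(S')$ can then be absorbed on the left, giving
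\begin{equation}\label{eq:apriori}
N(S)+N(S^X)\lesssim K^2+\sigma^2 .
\end{equation}
The second inequality of that lemma gives
\begin{equation}\label{eq:diff}
N(S-S^X)\lesssim p^2K^4(K^2+\sigma^2)\,d^{-1/2}.
\end{equation}
By \eqref{eq:q}, Markov's inequality and a union bound over $k$,
\begin{equation}\label{eq:markov}
\mathbb P\Big(\sup_{k\le n}|q(x_k)-q(X_{k/d})|>e\,\|q\|_{C^2}\,N(S-S^X)\Big)\le(n+1)e^{-p}.
\end{equation}

Let $\sigma\le K^2$ and $p=\ln^2d$. Then \eqref{eq:diff} gives $eN(S-S^X)\le Ce^{CT}p^2K^8d^{-1/2}$. If also $c_0\ge8C$, this is at most $e^{c_0T/8}K^9d^{-1/2}$ for large $d$. So \eqref{eq:main} holds w.o.p.
\end{proof}

\section{Proofs for Section 4}

We keep the notation of Appendix~\ref{app:A}. Given the data, \eqref{eq:step} shows that $y_k\sim\mathcal N(\bar y_k,\sigma^2W_k)$. Here $\bar y_k$ is the iterate run with $\sigma=0$, and the $d\times d$ matrices $W_k$ satisfy
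\[
W_0=0,\qquad W_{k+1}=U_kW_kU_k+\eta_k^2I_d,\qquad U_k=(1-\eta_k\delta)I_d-\eta_ka_ka_k^\top .
\]
The one additional fact we need is that this covariance is spread over many directions.

\begin{lemma}[Covariance of the injected noise]\label{lem:cov}
For $k\le n$, we have $\Lp{\|W_k\|_F}\lesssim d^{-1/2}$ and $\Lp{\|W_k\|}\lesssim K/d$.
\end{lemma}

\begin{proof}
Let $m=\lceil1/c_*\rceil$, and let $\nu(W)=(\tr W^m)^{1/m}$ be the Schatten $m$-norm of $W\succeq0$. Since $\|W\|\le\nu(W)$ and $\|W\|_F\le d^{1/2-1/m}\nu(W)$, it suffices to show $\|\nu(W_k)\|_{L^p}\lesssim d^{1/m-1}$.

Drop the index $k$ and fix a nonzero deterministic $W\succeq0$. Write $a=\|a\|u$ with $\|u\|=1$, and put $\theta=\eta\|a\|^2$. Then $U^2\preceq I_d+\theta^2uu^\top$, and $UWU$ has the same eigenvalues as $W^{1/2}U^2W^{1/2}$. Therefore
\[
\tr\big((UWU)^m\big)\le\tr\big(((I_d+\theta^2uu^\top)W)^m\big)
\le\tr W^m+\big((1+\theta^2)^m-1\big)\,u^\top W^mu .
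\]
For the second inequality, expand the power. A term with $j\ge1$ factors $uu^\top$ equals $\theta^{2j}\prod_{i\le j}u^\top W^{m_i}u$ with $\sum_im_i=m$, and $u^\top W^{m_i}u\le(u^\top W^mu)^{m_i/m}$ by Jensen's inequality. Using $(1+\theta^2)^m-1\le m\theta(1+\theta)^{2m}$ and taking $m$th roots, we obtain
\[
\nu(UWU)\le(1+\eta\alpha\beta)\,\nu(W),\qquad
\alpha=(1+\theta)^{2m},\qquad \beta=\frac{a^\top W^ma}{\tr W^m}.
\]
Here $\E\beta\le\|\Sigma\|$, and \eqref{eq:hw} gives $\|\alpha\|_{L^{2p}}\le C$ and $\|\beta\|_{L^r}\le CrK^2$. By H\"older's inequality and $p\ge\ln d$,
\[
\E[\alpha\beta]\le\|\alpha\|_{L^p}(\E\beta)^{1-2/p}(\E\beta^2)^{1/p}\le CK^{4/p}\le C .
\]
Splitting $1+\eta\alpha\beta$ into its mean and its centered part, we get from \eqref{eq:rio}
\[
\Lp{1+\eta\alpha\beta}^2\le(1+C/d)^2+Cp^3K^4/d^2\le1+C/d .
\]
Since $a_k$ is independent of $W_k$, it follows that
\[
\Lp{\nu(W_{k+1})}\le(1+C/d)\Lp{\nu(W_k)}+Cd^{1/m-2}.
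\]
Iterating at most $Td$ times proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
Choose $c_0$ so that \eqref{eq:apriori} holds. The conditional expectation of $S_k=y_ky_k^\top$ given the data is $\bar S_k=\bar y_k\bar y_k^\top+\sigma^2W_k$. It satisfies \eqref{eq:rec} with $V_k=0$, and $N(\bar S)\le N(S)\lesssim K^2+\sigma^2$ by Jensen's inequality. Applying \eqref{eq:apriori} with $\sigma=0$ gives $\|\,\|\bar y_k\|^2\|_{L^p}\lesssim K^2$. So, by Lemma~\ref{lem:cov}, we may use Lemma~\ref{lem:sgd} for $\bar S$ with $\mu\lesssim K^2+\sigma^2d^{-1/2}$. As $p^2K^4\le\sqrt d$, Lemmas~\ref{lem:stab}--\ref{lem:sgd} yield
\[
N(\bar S-S^X)\lesssim d^{-1/2}\big(p^2K^6+\sqrt p\,\sigma^2\big).
\]

Given the data, $\tr(H(S_k-\bar S_k))$ has the form in \eqref{eq:gauss}, with $v=2\sigma W_k^{1/2}H\bar y_k$ and $M=\sigma^2W_k^{1/2}HW_k^{1/2}$. For $\|H\|\le1$ we have
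\[
\|v\|\le2\sigma\|W_k\|^{1/2}\|\bar y_k\|,\qquad
\|M\|_F\le\sigma^2\|W_k\|_F,\qquad \|M\|\le\sigma^2\|W_k\|.
\]
Lemma~\ref{lem:cov} and Cauchy--Schwarz therefore give
\[
N(S-\bar S)\lesssim\sqrt{p/d}\,\big(\sigma K^{3/2}+\sigma^2\big)+pK\sigma^2/d
\lesssim\sqrt{p/d}\,\big(K^3+\sigma^2\big).
\]
Add the two estimates and apply \eqref{eq:markov}. For the last assertion, independence and Jensen's inequality give $\|q(x_k)-\E q(X_{k/d})\|_{L^p}\le\|q(x_k)-q(X_{k/d})\|_{L^p}$, so the same use of Markov's inequality applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} for the remaining noise scales}]
By \eqref{eq:range}, $\lambda=K^9/((1+\sigma^2)\sqrt{\ln d})\to\infty$. Take $p=\min(\lambda,\ln d)\ln d$ in Theorem~\ref{thm:all}. Then $p=\omega(\ln d)$, so its conclusion holds w.o.p. Moreover,
\[
p^2K^6+\sqrt p\,\sigma^2\le K^6\ln^4d+K^9/\sqrt\lambda=o(K^9).
\]
Enlarging $c_0$ so that $c_0\ge8C$ gives \eqref{eq:main}.
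\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
In both parts take $\tilde x=0$, $w=0$, $\delta=0$, $\gamma=1$ and $n=d$. Constants may now depend on $c_0$ and on the sequence of noise scales.

(i) Let $a=0$, $x_0=0$ and $q(x)=\frac12\|x\|^2$. Then $x_d$ and $X_1$ are independent $\mathcal N(0,\sigma^2I_d/d)$ vectors, so their sum and difference are independent. Hence
\[
q(x_d)-q(X_1)=\tfrac12(x_d-X_1)^\top(x_d+X_1)
\]
has the law of $\sigma^2\|g\|\zeta/d$, with $g\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$ independent. If \eqref{eq:range} fails, then $K^9\le C\sigma^2\sqrt{\ln d}$ for infinitely many $d$. Since $2\sigma K^2\le\sigma^2+K^9$, the right side of \eqref{eq:main} is at most $C'\sigma^2\sqrt{(\ln d)/d}$ for these $d$. It is exceeded with probability at least
\[
\mathbb P\big(\|g\|\ge\sqrt d/2\big)\,\mathbb P\big(|\zeta|>2C'\sqrt{\ln d}\big)\ge d^{-C''}.
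\]

(ii) Let $\sigma=0$, $x_0=e_1$ and $q(x)=e_1^\top x$. Let $a=d\,e_1$ with probability $d^{-2}$, and $a=0$ otherwise. Then $\Sigma=e_1e_1^\top$, and Assumptions~\ref{as:cov}, \ref{as:label} and~\ref{as:init} hold. With probability at least $1-1/d$ all the samples vanish, and $q(x_d)=1$. On the other hand, $q(X_t)$ is a geometric Brownian motion, and
\[
q(X_1)=\exp\big(-1-\tfrac1{2d}+d^{-1/2}e_1^\top B_1\big)\longrightarrow e^{-1}
\]
in probability. The right side of \eqref{eq:main} tends to zero, so the inequality fails with probability tending to one.
\end{proof}

\end{document}
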